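\documentclass[11pt]{article}
\usepackage[margin=2.5cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{Private Online Convex Optimization against Oblivious Adversaries:\\
Optimal Regret in $\ell_p$-Geometry and a Phase Transition at $p=4/3$}
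\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For i.i.d.\ smooth convex losses in $\ell_p$ geometry, $1<p\le2$, a differentially private learner can release a model after every sample and have regret $\tilde O(\sqrt T+\sqrt d/\eps)$. We ask whether this rate survives when an oblivious adversary chooses the losses and the learner sees one gradient per round. The answer depends on $p$. For every $1\le p\le2$ and every convex domain, we give an $(\eps,\delta)$-private algorithm with expected regret
\[
\tilde O\Big(\sqrt T+\sqrt d/\eps+\big(Td^{\,2-2/p}/\eps^2\big)^{1/3}\Big).
\]
For fixed $p\in(1,2]$ and $T\le d^{1/2+1/p}$, we prove that this bound, truncated at $T$, is optimal on the $\ell_p$ ball among all private algorithms with gradient feedback. Consequently, for constant $\eps$, the stochastic rate is attainable for all $T$ and $d$ if and only if $p\le4/3$. At $d=T$ the minimax regret is $\tilde\Theta(T^{\max\{1/2,\,1-2/(3p)\}})$, where the known bound for gradient feedback was $\tilde O(T^{3/4})$. The algorithm runs the tree-based mechanism in a lifted Euclidean space and pays in privacy only for the coordinates that determine its output. The lower bound shows that private iterates can discover only a small part of the kernel of a random matrix.
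\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner picks a point $\theta_t$ from a convex set $\C\subset\R^d$ in each of $T$ rounds and then pays $f_t(\theta_t)$ for a convex loss $f_t$. Its regret is its total loss minus that of the best fixed point. When each loss comes from one person, the whole released sequence $\theta_1,\dots,\theta_T$ should be differentially private (DP). This is the \emph{continual release} requirement \cite{dwork10,chan11,jain12}.

For i.i.d.\ losses the cost of this requirement is well understood. Han et al.~\cite{han22} gave an online Frank-Wolfe method with regret $\tilde O(\sqrt T+\sqrt d/\eps)$ for smooth losses in $\ell_p$ geometry, $1<p\le2$. This matches the offline lower bound, and it makes privacy free up to logarithms whenever $d\le\eps^2T$. They pointed out that, without a distributional assumption, such privacy-for-free bounds were known only for linear losses \cite{agarwal17}.

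The obstacle is feedback. The gradients of a fixed sequence of linear losses do not depend on the noise that the learner adds, so the noise averages out. The gradients of curved losses are taken at noisy points, and they carry the noise back into the learner's state. The standard analysis treats this effect as adversarial and yields $\tilde O(d^{1/4}\sqrt{T/\eps})$ for every $p\le 2$ \cite{kairouz21,khodak23}.

We determine the cost of this feedback for smooth losses. It is governed by $d^{2-2/p}$, which for fixed $p>1$ is the order of the largest dimension of a nearly Euclidean subspace of the dual space. Table~\ref{tab} compares our bounds with earlier ones.

\begin{table}[t]
\centering
\caption{Regret of $(\eps,\delta)$-DP algorithms up to logarithmic factors, with unit diameter, Lipschitz and smoothness constants. The lower bound is stated in full in Corollary~\ref{cor:minimax}.}
\label{tab}
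\resizebox{\textwidth}{!}{
\begin{tabular}{llclll}
\toprule
Loss & Sequence & $\ell_p$ & Access per round & Source & Regret\\
\midrule
Linear & oblivious & $p=2$ & one gradient & \cite{agarwal17} & $\sqrt T+\mathrm{poly}(d)/\eps$\\
\midrule
Convex & arbitrary & $1\le p\le2$ & one gradient & \cite{kairouz21,khodak23} & $d^{1/4}\sqrt{T/\eps}$\\
 & oblivious & $p=2$ & whole loss & \cite{asi24} & $\sqrt T+T^{1/3}\sqrt d/\eps^{2/3}$\\
 & oblivious & $p=2$ & whole loss & \cite{asi26} & $d^2\sqrt T+d^5/\eps$\\
\midrule
Smooth & i.i.d. & $1<p\le2$ & two gradients & \cite{han22} & $\sqrt T+\sqrt d/\eps$\\
 & realizable & $p=2$ & one gradient & \cite{asi23} & $(Td/\eps^2)^{1/3}$\\
 & oblivious & $1\le p\le2$ & one gradient & Theorem~\ref{thm:regret} & $\sqrt T+\sqrt d/\eps+(Td^{2-2/p}/\eps^2)^{1/3}$\\
 & oblivious & $1<p\le2$ & one gradient & Corollary~\ref{cor:minimax} & matching lower bound for $T\le d^{1/2+1/p}$\\
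\bottomrule
\end{tabular}}
\end{table}

\subsection{Our Contributions}

In this summary the diameter, the Lipschitz constant and the smoothness constant equal one.

\paragraph{Case of $1\le p\le4/3$.}
For every $T$, every $d$ and every $\eps\ge d^{3/2-2/p}$, our algorithm has regret $\tilde O(\sqrt T+\sqrt d/\eps)$ on every fixed sequence of smooth convex losses. For $p>1$ this is optimal on the $\ell_p$ ball even for i.i.d.\ linear losses, and hence under any form of feedback. To our knowledge, no earlier algorithm attains the stochastic rate, including its dependence on $d$, for general smooth losses chosen by an adversary. Each round uses one gradient and one Euclidean projection, and the state consists of $\tilde O(d)$ numbers.

\paragraph{Case of $4/3<p\le2$.}
The same algorithm pays an additional $(Td^{2-2/p}/\eps^2)^{1/3}$. We prove that every private algorithm with gradient feedback pays this term when $T\le d^{1/2+1/p}$, whatever its memory or running time. For $d=T$ and constant $\eps$, the optimal regret is therefore $T^{1-2/(3p)}$, which is polynomially larger than the stochastic rate.

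\paragraph{Case of $2<p\le\infty$.}
A change of basis gives the i.i.d.\ bound of \cite{han22} plus the same additional term (Corollary~\ref{cor:large}). We make no optimality claim in this range.

\paragraph{Techniques.}
We split each coordinate of $\theta$ into cells of geometrically growing width, so that large coordinates use more accurate gradient sums. A Gaussian mechanism that is charged only for the cells certifying its output makes this accuracy affordable (Lemma~\ref{lem:cert}). Smoothness forces the gradient feedback to have a short description, which limits its correlation with the noise (Proposition~\ref{prop:feedback}). The lower bound rests on a Gaussian integration by parts for private iterates (Lemma~\ref{lem:kernel}).

\subsection{Other Related Work}

\textbf{Private OCO:}
The problem was introduced in \cite{jain12}. The tree-based mechanism \cite{dwork10,chan11} was applied to it in \cite{thakurta13,agarwal17,kairouz21}, and with non-Euclidean regularizers in \cite{khodak23}. For $p=2$, the term $(Td/\eps^2)^{1/3}$ appears as an upper bound in \cite{asi23} for smooth nonnegative losses with a zero-loss comparator. Correlated noise in unconstrained smooth optimization is analyzed in \cite{koloskova23}. Asi et al.~\cite{asi26} recently obtained regret $\tilde O(\sqrt T+1/\eps)$ for private prediction from experts, and an algorithm for OCO with running time $T^{O(d)}$. They keep private counters for only a few experts and pay for new ones out of the learner's accumulated advantage. This is the closest precedent for the tolls in our algorithm.

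\textbf{Private stochastic optimization in $\ell_p$ geometry:}
Optimal offline rates are due to \cite{bassily14,bassily19} for $p=2$ and to \cite{asi21,bassily21} for $1\le p<2$. For fixed $p\in(1,2]$ they agree up to logarithms, so the transition at $4/3$ has no offline counterpart.

\textbf{Tools:}
Our chaining argument has an offset term in the style of \cite{liang15}, and it builds covers from a greedy algorithm as in \cite{zhang02}. Lemma~\ref{lem:cert} is related to privacy filters \cite{feldman21}, but it does not require the coordinates to be read sequentially. The lower bound uses the fingerprinting method \cite{bun14} in its score form \cite{cai23}. The idea of penalizing a hidden subspace comes from Menart and Nikolov \cite{menart25}, who use it for nonsmooth optimization with private oracles.

\section{Preliminaries}

\paragraph{Notations.}
Let $q=p/(p-1)$, so that $d^{2/q}=d^{2-2/p}$, and let $B_p$ be the unit ball of $\ell_p^d$. An unmarked $\|\cdot\|$ is the Euclidean or operator norm. The vector $v_S$ equals $v$ on the index set $S$ and is zero elsewhere. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and a tilde also hides powers of $\log(dT/\delta)$. We assume $T\ge2$ and $\eps,\delta\in(0,1]$, and we set
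\[
\Lambda=9+\lceil\log_2(dT/\delta)\rceil .
\]

\subsection{OCO with Gradient Feedback}

The domain is a compact convex set with $0\in\C\subseteq B_p$. An oblivious adversary fixes convex differentiable losses $f_1,\dots,f_T:\R^d\to\R$ in advance. An algorithm with \emph{gradient feedback} chooses $\theta_t\in\C$ as a measurable function of a random seed and of $g_s=\nabla f_s(\theta_s)$, $s<t$. Its regret is
\[
\Reg(T)=\sum_{t=1}^Tf_t(\theta_t)-\min_{u\in\C}\sum_{t=1}^Tf_t(u).
\]
A loss is \emph{admissible} if it satisfies the following two assumptions, for a given $\beta>0$.

\begin{assumption}[Lipschitz]\label{as:lip}
$\|\nabla f(\theta)\|_q\le1$ for all $\theta\in\C$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
$\|\nabla f(\theta)-\nabla f(\theta')\|_q\le\beta\|\theta-\theta'\|_p$ for all $\theta,\theta'\in\R^d$.
\end{assumption}

Smoothness is required on $\R^d$, whereas \cite{han22} require it only on $\C$. Squared and logistic losses with $\ell_q$-bounded features are smooth on $\R^d$. For diameter $D$ and Lipschitz constant $L$, multiply our bounds by $LD$ and replace $\beta$ by $\beta D/L$.

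\subsection{Differential Privacy}

\begin{definition}[$(\eps,\delta)$-DP]
An algorithm is $(\eps,\delta)$-DP if, for any two admissible loss sequences that differ in one round, its outputs satisfy $\PP(\theta_{1:T}\in\mathcal E)\le e^\eps\,\PP(\theta'_{1:T}\in\mathcal E)+\delta$ for every event $\mathcal E$.
\end{definition}

We use the following standard property of Gaussian noise.

\begin{lemma}[{\cite[Theorem 5.6]{blm13}}]\label{lem:conc}
If $X\sim N(0,\sigma^2I)$ and $F$ is $K$-Lipschitz, then $\PP(F(X)>\E F(X)+t)\le\exp(-t^2/(2K^2\sigma^2))$ for $t>0$.
\end{lemma}

\section{DP Lifted Follow-the-Regularized-Leader}\label{sec:alg}

\subsection{$\ell_p$-setup for $1\le p\le2$}

A \emph{cell} is a triple $c=(i,s,k)$ with coordinate $i\in\{1,\dots,d\}$, sign $s\in\{\pm1\}$ and level $k\in\{0,\dots,\Lambda-1\}$. Its \emph{successor}, when it exists, is $(i,s,k+1)$. Its width, capacity and price are
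\[
\rho_k=2^kd^{-1/p},\qquad h_c=\rho_k^{p/2},\qquad b_c=6(k+1)h_c .
\]
The \emph{mass} of a set $S$ of cells is $\mu(S)=\|h_S\|^2$. Every cell has mass at least $1/d$. Let $W:\R^{2d\Lambda}\to\R^d$ be the linear map with $We_c=s\rho_k^{1-p/2}e_i$, and put
\[
\mathcal Z=\{z:\ 0\le z_c\le h_c\text{ for all }c,\ Wz\in\C\},\qquad
\Phi(Y)=\max_{z\in\mathcal Z}\ \ip Yz-\tfrac12\|z\|^2 .
\]
The maximizer is the Euclidean projection $\Pi(Y)$ onto $\mathcal Z$, and $\nabla\Phi=\Pi$. A cell is \emph{full} in $z$ if $z_c=h_c$, in which case it contributes $s\rho_k$ to $(Wz)_i$.

H\"older's inequality with exponents $p/(2-p)$ and $q/2$ gives
\begin{equation}\label{eq:holder}
\|(W^\top v)_S\|^2\le\mu(S)^{2/p-1}(2\Lambda)^{2/q}\|v\|_q^2\le\max\{\mu(S),2\Lambda\}\,\|v\|_q^2 .
\end{equation}
So a gradient has small Euclidean norm on any set of cells of small mass. The prices ensure that projections are supported on such sets. Call $Y$ \emph{regular} if $Y=W^\top y-b+\omega$ for some $y\in\R^d$ and some $\omega$ with $|\omega_c|\le2h_c$ for all $c$. Regular points form a convex set.

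\begin{lemma}[Structure of Projections]\label{lem:structure}
Let $Y,Y'$ be regular, $z=\Pi(Y)$ and $z'=\Pi(Y')$. Let $O(z)$ consist of all cells of level $0$ and the successors of the cells that are full in $z$.
\begin{enumerate}
\item[(a)] $\supp z\subseteq O(z)$ and $\mu(\supp z)\le9$. Also, every $u\in\C$ equals $Wz^u$ for some $z^u\in\mathcal Z$ with $\mu(\supp z^u)\le9$.
\item[(b)] If $Y'-Y=W^\top v+\omega$ and $\varrho=\sqrt{2\Lambda}\|v\|_q+\|\omega\|$, then $\|z'-z\|\le\varrho$ and $\Phi(Y')\le\Phi(Y)+\ip{Y'-Y}{z}+\varrho^2/2$.
\item[(c)] If $Y'$ and $Y$ agree on $O(z)$, then $z'=z$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[ht]
\caption{Private Lifted Follow-the-Regularized-Leader (DP-LFTRL)}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} step size $\eta$, noise level $\sigma$, budget $B=512\Lambda$.
\WHILE{rounds remain}
\STATE Start an epoch: $j=0$, $y_0=0$, $S_0=\emptyset$, and fresh i.i.d.\ vectors $\xi_{\ell,a}\sim N(0,\sigma^2I_{2d\Lambda})$.
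\WHILE{$\mu(S_j)<B$ and rounds remain}
\STATE $\zeta_j=\sum_{\ell=0}^{\Lambda-1}\xi_{\ell,\lfloor j/2^\ell\rfloor}$.
\STATE $z_j=\Pi\big(W^\top y_j-b-h_{S_j}+\zeta_j\big)$.
\STATE Release $Wz_j$ and receive the gradient $g_j$ of the current loss at this point.
\STATE $y_{j+1}=y_j-\eta g_j$, \quad $S_{j+1}=S_j\cup\{c:\ c\text{ is full in }z_j\}$, \quad $j\leftarrow j+1$.
\ENDWHILE
\ENDWHILE
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, $\zeta_j$ is the noise of the tree-based mechanism, padded so that it always has $\Lambda$ terms. Its $\ell$-th term is redrawn every $2^\ell$ rounds, so only $\Lambda$ noise vectors are stored.

A single round depends on cells of constant mass, but over time the iterates could visit all cells. To control this, the first time a cell becomes full we raise its price by $h_c$. We call this a \emph{toll}. Each toll lowers the potential $\Phi$ in proportion to the mass of the cell. Once the tolled mass reaches $B$, the decrease is large enough to pay for a restart.

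The set of cells that matter in an epoch thus has mass $O(\Lambda)$. This set depends on both the data and the noise, so the usual Gaussian mechanism does not apply. We use the following replacement.

\begin{lemma}[Gaussian Mechanism with Certificates]\label{lem:cert}
Let $X\sim N(0,\sigma^2I_n)$, $\Delta\in\R^n$, and let $\mathcal B\subseteq\R^n$ be a product of intervals. Let $\Psi$ be a measurable map on $\R^n$, and let $O(x)\subseteq\{1,\dots,n\}$ be measurable in $x$. Suppose that for some $\kappa\ge1$ and $\delta'\le1/2$:
\begin{enumerate}
\item[(i)] if $x,x'\in\mathcal B$ agree on $O(x)$, then $\Psi(x')=\Psi(x)$ and $O(x')=O(x)$;
\item[(ii)] $(\kappa+1)\|\Delta_{O(x)}\|^2\le\eps\sigma^2$ for all $x\in\mathcal B$;
\item[(iii)] $\PP(X+a\Delta\notin\mathcal B)\le\delta'$ for $a\in\{0,1,-\kappa\}$.
\end{enumerate}
Then $\PP(\Psi(X)\in\mathcal E)\le e^\eps\,\PP(\Psi(X+\Delta)\in\mathcal E)+7\delta'+2e^{-\kappa\eps/2}$ for every event $\mathcal E$.
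\end{lemma}

\begin{theorem}[Privacy Guarantee]\label{thm:privacy}
Under Assumption~\ref{as:lip}, Algorithm~\ref{alg} is $(\eps,\delta)$-DP if
\begin{equation}\label{eq:params}
\eta\le\frac{\eps}{2^{15}\Lambda^3\sqrt d}\qquad\text{and}\qquad\sigma=\frac{200\Lambda^{3/2}\eta}{\eps}.
\end{equation}
\end{theorem}

We turn to regret. When a noise vector $\xi$ is replaced by a fresh $\xi'$, the potential changes. This change would have mean zero if the state were independent of $\xi$. The state depends on $\xi$ through the gradients and the tolls collected while $\xi$ was in use. The next proposition bounds the effect uniformly over both. Write $\mathcal B_0=\{\xi:|\xi_c|\le h_c/\Lambda\text{ for all }c\}$.

\begin{proposition}[Noise Feedback]\label{prop:feedback}
Assume \eqref{eq:params}. Let $H:\R^d\to\R$ be convex, differentiable and $\bar\beta$-smooth along each coordinate, with $H(0)=0$, $\nabla H(0)=0$ and convex conjugate $H^*$. Fix $\gamma>0$ and $Y=W^\top y-b-h_{S^\circ}+\zeta$, where $\zeta\in(\Lambda-1)\mathcal B_0$. Let $\xi,\xi'$ be independent $N(0,\sigma^2I)$ vectors clipped coordinatewise to $\mathcal B_0$, and define
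\[
Z(w,S)=\Phi(Y-W^\top w-h_S+\xi')-\Phi(Y-W^\top w-h_S+\xi).
\]
With probability at least $1-1/T$, for all $w$ with $\|w\|_\infty\le\gamma$ and all $S$ disjoint from $S^\circ$,
\[
Z(w,S)-Z(0,\emptyset)\le\frac{H^*(w)}{\Lambda}+\frac{\mu(S)}{8\Lambda}+576\Lambda^5\sigma^2d^{2/q}\bar\beta+\frac\gamma T .
\]
\end{proposition}

In the regret analysis, the gap between the losses and their linearizations absorbs the first term, and the tolls absorb the second. The third term is the cost of feedback.

\begin{theorem}[Regret Guarantee]\label{thm:regret}
Let $1\le p\le2$. Run Algorithm~\ref{alg} with $\sigma$ as in \eqref{eq:params} and
\[
\eta=\min\Big\{\frac1{\sqrt T},\ \frac{\eps}{2^{15}\Lambda^3\sqrt d},\ \Big(\frac{\eps^2}{\Lambda^8\beta Td^{2/q}}\Big)^{1/3}\Big\}.
\]
For every fixed sequence of admissible losses,
\[
\E\,\Reg(T)\lesssim\Lambda\sqrt T+\Lambda^4\,\frac{\sqrt d}{\eps}+\Lambda^4\Big(\frac{\beta Td^{2-2/p}}{\eps^2}\Big)^{1/3}.
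\]
The bound also holds if Assumption~\ref{as:smooth} is weakened to $\beta$-smoothness along each coordinate.
\end{theorem}

The proofs are in Appendix~\ref{app:upper}.

\subsection*{Discussions about $\ell_p$-setup for $1\le p\le2$}

The cube of the last term is $\beta Td^{2/q}/\eps^2$ up to logarithms. This is at most $(\sqrt T)^2\cdot\sqrt d/\eps$ if $\eps\ge\beta d^{2/q-1/2}$, and at most $(\sqrt d/\eps)^3$ if $\beta\eps T\le d^{3/2-2/q}$. Hence
\begin{equation}\label{eq:free}
\E\,\Reg(T)=\tilde O\big(\sqrt T+\sqrt d/\eps\big)\qquad\text{if}\quad\eps\ge\beta d^{3/2-2/p}\quad\text{or}\quad\beta\eps T\le d^{2/p-1/2}.
\end{equation}
For $p\le4/3$ and constant $\beta/\eps$, the first condition holds up to a constant factor in every dimension.

\begin{remark}
We do not claim optimality at $p=1$. Theorem~\ref{thm:regret} covers every convex subset of $B_1$, while on $B_1$ itself the stochastic rate can be logarithmic in $d$ \cite{asi21,han22}.
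\end{remark}

\subsection{$\ell_p$-setup for $2<p\le\infty$}

\begin{corollary}\label{cor:large}
For $2<p\le\infty$ there is an $(\eps,\delta)$-DP algorithm with gradient feedback and
\[
\E\,\Reg(T)=\tilde O\Big(d^{1/2-1/p}\sqrt T+d^{1-1/p}/\eps+\big(\beta Td^{2-2/p}/\eps^2\big)^{1/3}\Big).
\]
\end{corollary}

\begin{proof}
Let $R=d^{1/2-1/p}$. The losses $x\mapsto f_t(Rx)/R$ have gradients of Euclidean norm at most one on $\C/R\subseteq B_2$. The orthonormal discrete cosine basis has entries of size at most $\sqrt{2/d}$, so its vectors have squared $\ell_p$ norm at most $2/R^2$. The rescaled losses are therefore $(2\beta/R)$-smooth along these vectors. Apply Theorems~\ref{thm:privacy} and~\ref{thm:regret} with $p=2$ in this basis, and multiply the regret by $R$.
\end{proof}

\section{Lower Bounds under Gradient Feedback}\label{sec:lower}

This section shows that the last term of Theorem~\ref{thm:regret} is necessary. The proofs are in Appendix~\ref{app:lower}.

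\subsection{A Hard Problem in Euclidean Space}

Let $m$ be even. Divide $N=Jn$ rounds into $J$ phases of length $n$, and let $k(t)$ be the phase of round $t$. Draw $A\in\R^{(m/2)\times m}$ and $v_1,\dots,v_J,\nu_1,\dots,\nu_N\in\R^m$ with independent $N(0,1/m)$ entries. For parameters $0<G\le\tau$ and $\lambda>0$, define
\begin{equation}\label{eq:hard}
\phi_t(x)=G\chi(Ax)+\frac\lambda2\|x\|^2-\frac G{12}\ip{v_{k(t)}}{x}+\ip{\nu_t}{x},\qquad\chi(y)=\sqrt{\tau^2+\|y\|^2}-\tau .
\end{equation}
The best point in hindsight gains by following the average of the $v_k$ inside $\ker A$. To compete, the learner must find a point near $\ker A$ that is correlated with a new random direction in each phase. Privacy prevents this.

\begin{lemma}[Private Iterates Avoid the Kernel]\label{lem:kernel}
Suppose $J^2\le m/4$ and $n\le\sqrt m/(512G\eps)$, and fix $v_1,\dots,v_J$. Consider a learner that plays points $x_t$ with $\|x_t\|\le1$ and observes $\nabla\phi_t(x_t)$. Assume that, for every $A$ with $\|A\|\le2$, its output is $(\eps,\delta)$-DP as a function of $(\nu_1,\dots,\nu_N)$, restricted to vectors of norm at most $2$. Then there are subspaces $V_k$ of dimension at most $J^2$, each a fixed function of the points played before phase $k$, such that
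\[
\PP\Big(\|Ax_t\|\ge\tfrac16\operatorname{dist}(x_t,V_{k(t)})\text{ for all }t\Big)\ge1-O\big(N\delta+N^2e^{-cm}\big),
\]
where $c>0$ is an absolute constant.
\end{lemma}

\subsection{Minimax Regret in $\ell_p$-Geometry}

We split $\R^d$ into about $d/m$ orthogonal subspaces of dimension $m\approx d^{2/q}$, on each of which the $\ell_q$ norm is nearly Euclidean. Running one copy of \eqref{eq:hard} in each subspace, one after another, gives the following bound.

\begin{theorem}[Regret Lower Bound]\label{thm:lower}
For every $1<p\le2$ there are $c_p,C_p>0$ with the following property. Let $\C=B_p$, $\beta\le1$, $\delta\le T^{-2}$, $d^{2/q}\ge C_p\log T$ and
\[
d^{2/p-1/2}\le\beta\eps T\le d^{1/p+1/2}.
\]
Then for every $(\eps,\delta)$-DP algorithm with gradient feedback there is a fixed admissible sequence on which
\[
\E\,\Reg(T)\ge c_p\big(\beta Td^{2-2/p}/\eps^2\big)^{1/3}.
\]
\end{theorem}

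For fixed $p\in(1,2]$ and $\delta\le T^{-2}$, private stochastic optimization of linear losses over $B_p$ with $T$ samples has excess risk $\tilde\Omega(\min\{1,1/\sqrt T+\sqrt d/(\eps T)\})$ \cite{bassily14,bassily19,bassily21}. Averaging the iterates turns this into the regret lower bound $\tilde\Omega(\min\{T,\sqrt T+\sqrt d/\eps\})$. By \eqref{eq:free}, that bound is tight when $\beta\eps T\le d^{2/p-1/2}$, and Theorem~\ref{thm:lower} applies above this value. Its condition $d^{2/q}\ge C_p\log T$ holds for all large $d$ when $T\le d^{1/2+1/p}$. Since regret never exceeds $2T$, we obtain the minimax rate.

\begin{corollary}[Minimax Regret]\label{cor:minimax}
Fix $1<p\le2$. For $\beta\le1$, $\delta\le T^{-2}$ and $T\le d^{1/2+1/p}$, the minimax expected regret on $B_p$ of $(\eps,\delta)$-DP algorithms with gradient feedback is
\[
\tilde\Theta\Big(\min\Big\{T,\ \sqrt T+\frac{\sqrt d}{\eps}+\Big(\frac{\beta Td^{2-2/p}}{\eps^2}\Big)^{1/3}\Big\}\Big),
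\]
with constants depending on $p$.
\end{corollary}

Combining \eqref{eq:free} with the case $d=T$ of Corollary~\ref{cor:minimax} locates the threshold.

\begin{corollary}[Phase Transition]
Fix $1<p\le2$, and let $\beta=\eps=1$ and $\delta=T^{-2}$. Private algorithms with gradient feedback can attain regret $\tilde O(\sqrt T+\sqrt d)$ on $B_p$ for all $T$ and $d$ if and only if $p\le4/3$. For $d=T$ the minimax regret is $\tilde\Theta(T^{\max\{1/2,\,1-2/(3p)\}})$.
\end{corollary}

\section{Conclusions}

For smooth losses and gradient feedback, replacing an i.i.d.\ stream by an oblivious adversary adds one term to the private regret, and that term depends on the dimension through $d^{2-2/p}$. For constant $\eps$ it is negligible for all $T$ and $d$ exactly when $p\le4/3$, within the range $1<p\le2$. Our lower bound does not cover learners that evaluate a loss at several points, and it is not shown to be tight when $\beta\eps T>d^{1/2+1/p}$. The upper bound holds in expectation and assumes exact projections. We have not optimized its logarithmic factors.

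\appendix
\section{Proofs of Section~\ref{sec:alg}}\label{app:upper}

Condition \eqref{eq:params} implies
\begin{equation}\label{eq:sigma}
\sigma\le\frac1{128\Lambda^{3/2}\sqrt d}.
\end{equation}
Think of the vectors $\xi_{\ell,a}$, $0\le a\le T$, of all $T$ possible epochs as drawn in advance. They have at most $4T^2d\Lambda^2$ coordinates in total. Since $h_c\ge d^{-1/2}$, a given coordinate exceeds $h_c/(2\Lambda)$ in absolute value with probability at most $2e^{-2048\Lambda}$. Hence
\begin{equation}\label{eq:box}
\PP\big(\text{some noise vector lies outside }\tfrac12\mathcal B_0\big)\le\frac{\delta}{20T}.
\end{equation}
When all noise vectors lie in $\mathcal B_0$, every point that the algorithm projects is regular.

\subsection{Proof of Lemma~\ref{lem:structure}}

(a) Write $Y=W^\top y-b+\omega$. Among points of $\mathcal Z$ with the same image under $W$, the point $z$ minimizes $\ip{b-\omega}{z}+\frac12\|z\|^2$. Per unit of contribution to $|(Wz)_i|$, the marginal cost of the cell $c=(i,s,k)$ is
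\[
\frac{b_c-\omega_c+z_c}{\rho_k^{1-p/2}}\in\rho_k^{p-1}\,[\,6k+4,\ 6k+9\,].
\]
These costs are positive. So $z$ uses at most one sign in each coordinate, since otherwise we could decrease two cells of opposite sign without changing $Wz$. The costs also increase strictly with $k$. So a cell of level $k\ge1$ is used only if its predecessor is full, since otherwise we could move some of its contribution to the predecessor. This proves $\supp z\subseteq O(z)$.

The used cells of level $0$ have total mass at most $1$. If the highest used level of coordinate $i$ is $k\ge1$, then $|(Wz)_i|\ge\rho_{k-1}$, and levels $1,\dots,k$ have total mass at most $2\rho_k^p\le8|(Wz)_i|^p$. Summing over $i$ gives $\mu(\supp z)\le9$. To obtain $z^u$, fill the cells with the sign of $u_i$ in order of level. This is possible because $\rho_{\Lambda-1}>1$, and the same count applies.

(b) Let $\Delta=Y'-Y$ and $S=\supp z\cup\supp z'$. Then $\mu(S)\le18\le2\Lambda$, so \eqref{eq:holder} gives $\|\Delta_S\|\le\varrho$. Projections satisfy $\|z'-z\|^2\le\ip{\Delta}{z'-z}=\ip{\Delta_S}{z'-z}$, which proves the first claim. By strong concavity, $\ip Y{z'}-\frac12\|z'\|^2\le\Phi(Y)-\frac12\|z'-z\|^2$. Therefore
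\[
\Phi(Y')\le\Phi(Y)+\ip\Delta z+\ip{\Delta_S}{z'-z}-\tfrac12\|z'-z\|^2\le\Phi(Y)+\ip\Delta z+\varrho^2/2 .
\]

(c) Let $z(a)=\Pi((1-a)Y+aY')$, which is continuous in $a\in[0,1]$. The set $\{a:z(a)=z\}$ is closed and contains $0$. It is also open. Indeed, if $z(a)=z$ and $a'$ is close to $a$, every cell that is full in $z(a')$ is full in $z$, so $\supp z(a')\subseteq O(z)$ by (a). Then $z$ and $z(a')$ maximize the same strictly concave function over the points of $\mathcal Z$ supported on $O(z)$, and they are equal. Hence $z(1)=z$. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}

Let $P_a$ be the law of $X+a\Delta$, and let $O$ range over the values of $O(\cdot)$ on $\mathcal B$. By (i), there are sets $\mathcal E_O\subseteq\Omega_O\subseteq\R^O$ with
\[
\{x\in\mathcal B:O(x)=O\}=\Omega_O\times\mathcal B_{O^c},\qquad
\{x\in\mathcal B:O(x)=O,\ \Psi(x)\in\mathcal E\}=\mathcal E_O\times\mathcal B_{O^c}.
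\]
These product sets are disjoint for different $O$. Each $P_a$ is a product measure, so (iii) gives
\[
\sum_OP_{-\kappa}(x_O\in\Omega_O)\le\frac1{1-\delta'}\le2,\qquad
\sum_OP_1(x_O\in\mathcal E_O)\le\frac{P_1(\Psi\in\mathcal E)}{1-\delta'}\le P_1(\Psi\in\mathcal E)+2\delta' .
\]
Let $L_O$ be the log-likelihood ratio of $P_0$ to $P_1$ on the coordinates in $O$. On these coordinates,
\[
e^{\kappa L_O}\,dP_0=\exp\Big(\frac{\kappa(\kappa+1)\|\Delta_O\|^2}{2\sigma^2}\Big)\,dP_{-\kappa}\le e^{\kappa\eps/2}\,dP_{-\kappa}
\]
by (ii). Splitting according to whether $L_O\le\eps$, we get
\[
P_0(x_O\in\mathcal E_O)\le e^\eps P_1(x_O\in\mathcal E_O)+e^{-\kappa\eps/2}P_{-\kappa}(x_O\in\Omega_O).
\]
Sum over $O$, add $P_0(\mathcal B^c)\le\delta'$, and use $1+2e^\eps\le7$. \qed

\subsection{Proof of Theorem~\ref{thm:privacy}}

Take two loss sequences that differ in one round. With the same noise, the two runs coincide up to and including the release in that round. Condition on the noise used so far. This fixes the epoch, the position $j^*$ of the round within it, and the two gradients $g,g'$.

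Let $X$ be the concatenation of this epoch's vectors $\xi_{\ell,\lfloor j^*/2^\ell\rfloor+1}$ over those $\ell$ for which $\lfloor j^*/2^\ell\rfloor$ is even. None of them has been used. For each $j>j^*$, exactly one of them appears in $\zeta_j$, namely the one indexed by the highest bit in which $j$ and $j^*$ differ. Condition also on all noise vectors other than $X$, and assume that they lie in $\mathcal B_0$. By \eqref{eq:box}, this excludes probability at most $\delta/20$.

Let $\Psi(X)$ be the full output on the first sequence. The output on the second is $\Psi(X+\Delta)$, where $\Delta$ consists of copies of $\eta W^\top(g-g')$. We apply Lemma~\ref{lem:cert} with $\kappa=2\Lambda/\eps$ and with $\mathcal B$ a product of copies of $\mathcal B_0$. Let $S$ be the final tolled set of the epoch. In every copy, let $O(X)$ consist of the cells of level $0$ and the successors of the cells in $S$.

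Condition (i) follows by induction on $j$ from Lemma~\ref{lem:structure}(c). Every cell that is full in some $z_j$ belongs to $S$, so changing $X$ outside $O(X)$, within $\mathcal B$, changes no $z_j$. It therefore changes no gradient, toll or restart.

For (ii), Lemma~\ref{lem:structure}(a) gives $\mu(S)\le B+9$. The selected cells thus have mass at most $2+4(B+9)\le5B$. By \eqref{eq:holder}, $\|\Delta_{O(X)}\|^2\le20\Lambda B\eta^2$. Hence
\[
(\kappa+1)\|\Delta_{O(X)}\|^2\le30720\,\Lambda^3\eta^2/\eps\le\eps\sigma^2 .
\]

For (iii), we have $|\Delta_c|\le2\eta\rho_k^{1-p}h_c\le2\eta\sqrt d\,h_c$, so $\kappa|\Delta_c|\le h_c/(2\Lambda)$. By \eqref{eq:box} we may take $\delta'=\delta/20$. The total additive error is at most $8\delta/20+2e^{-\Lambda}\le\delta$. \qed

\subsection{Proof of Proposition~\ref{prop:feedback}}

\textbf{Step 1: short descriptions.}
Let $\gamma_k=2^{-k}\gamma$ for $0\le k\le\Lambda$. Take $w$ with $\|w\|_\infty\le\gamma$ and $H^*(w)<\infty$. For each $k\ge1$, run the following procedure from $x=0$. While some $i$ has $|\partial_iH(x)-w_i|>\gamma_k$, move $x_i$ by $\gamma_k/\bar\beta$ in the descent direction of $H-\ip w\cdot$.

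Each step lowers this function by at least $\gamma_k^2/(2\bar\beta)$. The function starts at $0$ and is at least $-H^*(w)$. So the procedure stops after at most $n_k=2\bar\beta H^*(w)/\gamma_k^2$ steps, and $w^k=\nabla H(x)$ satisfies $\|w^k-w\|_\infty\le\gamma_k$. Set $w^0=0$.

A \emph{description} is a finite list of symbols, each of which is either a step $\pm\gamma_ke_i/\bar\beta$ with $1\le k\le\Lambda$ or a cell outside $S^\circ$. It describes the pair formed by $\nabla H$ at the sum of its steps and the set of its cells. There are at most $4d\Lambda$ symbols. So there are at most $(8d\Lambda)^n\le e^{2\Lambda n}$ ordered pairs of descriptions of total length $n\ge1$.

\textbf{Step 2: increments.}
For two described pairs $(w,S)$ and $(w',S')$, put
\[
\varrho=\sqrt{2\Lambda}\,d^{1/q}\|w-w'\|_\infty+\sqrt{\mu(S\triangle S')}.
\]
The difference $Z(w,S)-Z(w',S')$ has mean zero because $\xi$ and $\xi'$ have the same law. All points at which $\Phi$ is evaluated are regular. By Lemma~\ref{lem:structure}(b), the gradient of the difference in each of $\xi,\xi'\in\mathcal B_0$ has norm at most $\varrho$. Clipping is $1$-Lipschitz, so the difference is a $\sqrt2\varrho$-Lipschitz function of the underlying Gaussians. By Lemma~\ref{lem:conc},
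\begin{equation}\label{eq:link}
Z(w,S)-Z(w',S')\le4\sigma\sqrt\Lambda\,\varrho\sqrt n
\end{equation}
except with probability $e^{-4\Lambda n}$, where $n$ is the total length. For $n=0$ the inequality is trivial. It therefore holds for all pairs of descriptions except with probability $\sum_{n\ge1}e^{-2\Lambda n}\le1/T$.

\textbf{Step 3: chaining.}
Assume this event and fix $(w,S)$. Write $\mu=\mu(S)$, so that $|S|\le d\mu$. Let $r_k=3\sqrt{2\Lambda}\,d^{1/q}\gamma_k$, which bounds $\varrho$ for a move from $w^{k-1}$ to $w^k$. The product
\[
K=r_k\sqrt{n_k}=6d^{1/q}\sqrt{\Lambda\bar\beta H^*(w)}
\]
does not depend on $k$. Let $k^*$ be the largest $k\in\{1,\dots,\Lambda\}$ with $r_k\ge\sqrt\mu$, or $0$ if there is none. Follow the path
\[
(w^0,\emptyset),\dots,(w^{k^*},\emptyset),\ (w^{k^*},S),\dots,(w^\Lambda,S).
\]
For a move to $w^k$ with $k\le k^*$, we have $\varrho\sqrt n\le\sqrt2K$. For the move that adds $S$, we have $\varrho\sqrt n\le\sqrt2K+\sqrt d\,\mu$. For a move to $w^k$ with $k>k^*$, we have $\varrho\sqrt n\le\sqrt2K+r_k\sqrt{2d\mu}$, and $\sum_{k>k^*}r_k\le2\sqrt\mu$. These bounds sum to at most $2\Lambda K+4\sqrt d\,\mu$. By \eqref{eq:link}, \eqref{eq:sigma} and the AM--GM inequality,
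\begin{align*}
Z(w^\Lambda,S)-Z(0,\emptyset)&\le48\sigma\Lambda^2d^{1/q}\sqrt{\bar\beta H^*(w)}+16\sigma\sqrt{\Lambda d}\,\mu\\
&\le\frac{H^*(w)}\Lambda+576\Lambda^5\sigma^2d^{2/q}\bar\beta+\frac{\mu}{8\Lambda}.
\end{align*}
Finally, $W\mathcal Z\subseteq B_p$ implies $|Z(w,S)-Z(w^\Lambda,S)|\le2\|w-w^\Lambda\|_q\le2d\gamma_\Lambda\le\gamma/T$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

We analyze the run in which every noise vector is clipped to $\mathcal B_0$. By \eqref{eq:box}, this changes the expected regret by at most $1$. Let $u$ minimize the total loss over $\C$. Since the adversary is oblivious, $u$ is deterministic.

Consider one epoch and condition on the past. Index its losses by $j=0,1,\dots$, with zero losses beyond the horizon. Let $N$ be its random length and $\theta_j=Wz_j$. Put
\[
\bar Y_j=W^\top y_j-b-h_{S_j},\qquad D_j=f_j(u)-f_j(\theta_j)-\ip{g_j}{u-\theta_j}\ge0 .
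\]

\textbf{Step 1: the potential.}
Let $\mu_j=\mu(S_{j+1}\setminus S_j)$. The newly tolled cells are full in $z_j$, so Lemma~\ref{lem:structure}(b) gives
\begin{align*}
\Phi(\bar Y_{j+1}+\zeta_j)-\Phi(\bar Y_j+\zeta_j)&\le-\eta\ip{g_j}{\theta_j}-\mu_j+\tfrac12\big(\sqrt{2\Lambda}\,\eta+\sqrt{\mu_j}\big)^2\\
&\le-\eta\ip{g_j}{\theta_j}-\mu_j/4+3\Lambda\eta^2 .
\end{align*}
All coordinates of $\bar Y_0+\zeta_0$ are negative, so $\Phi(\bar Y_0+\zeta_0)=0$. Testing with $z^u$ gives $\Phi(\bar Y_N+\zeta_N)\ge\ip{y_N}{u}-60\Lambda$. Summing over $j$,
\begin{equation}\label{eq:epoch}
\eta\sum_{j<N}\big(f_j(\theta_j)-f_j(u)\big)\le60\Lambda+3\Lambda\eta^2N-\frac{\mu(S_N)}4-\eta\sum_{j<N}D_j+\mathcal R,
\end{equation}
where $\mathcal R=\sum_{j=1}^N\big[\Phi(\bar Y_j+\zeta_j)-\Phi(\bar Y_j+\zeta_{j-1})\big]$.

\textbf{Step 2: one term per dyadic block.}
In passing from $\zeta_{j-1}$ to $\zeta_j$, replace the noise vectors one at a time, in increasing order of $\ell$. This writes $\mathcal R$ as a sum over the dyadic blocks $I=[j_0,j_1)=[a2^\ell,(a+1)2^\ell)$ contained in $[0,N)$. The term of $I$ replaces $\xi=\xi_{\ell,a}$ by $\xi'=\xi_{\ell,a+1}$, while the other $\Lambda-1$ noise vectors have some sum $\zeta_I$.

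For any block with $j_0<N$, let $Z_I$ be the process of Proposition~\ref{prop:feedback} with
\[
Y=\bar Y_{j_0}-\eta W^\top\sum_{j\in I}\nabla f_j(u)+\zeta_I,\qquad S^\circ=S_{j_0}.
\]
The point $Y$, the set $S^\circ$ and the event $\{j_0<N\}$ are functions of noise vectors other than $\xi$ and $\xi'$. If $I\subseteq[0,N)$, its term in $\mathcal R$ is $Z_I(w_I,S_I)$, where
\[
w_I=\eta\sum_{j\in I}\big(g_j-\nabla f_j(u)\big),\qquad S_I=S_{j_1}\setminus S_{j_0}.
\]
We always have $|Z_I|\le18/\Lambda$, by Lemma~\ref{lem:structure}(a) and $|\xi'_c-\xi_c|\le2h_c/\Lambda$.

By independence and symmetry, the sum of $Z_I(0,\emptyset)$ over all blocks with $j_0<N$ has mean zero. At most $\Lambda$ of these blocks extend beyond $N$. Hence
\begin{equation}\label{eq:base}
\E\sum_{I\subseteq[0,N)}Z_I(0,\emptyset)\le18 .
\end{equation}

\textbf{Step 3: the feedback.}
Apply Proposition~\ref{prop:feedback}, conditionally on the other noise vectors, with $\gamma=2\eta|I|$, $\bar\beta=\eta\beta|I|$ and the deterministic function
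\[
H_I(x)=\eta\sum_{j\in I}\big[f_j(u+x)-f_j(u)-\ip{\nabla f_j(u)}{x}\big].
\]
Convexity at $\theta_j$ gives $f_j(u+x)\ge f_j(u)-D_j+\ip{g_j}{x}$. Therefore $H_I^*(w_I)\le\eta\sum_{j\in I}D_j$.

At most $2T$ blocks fit in the horizon. For each, the proposition fails with probability at most $1/T$, and a failure costs at most $36/\Lambda\le4$. Each round lies in at most $\Lambda$ blocks. Together with \eqref{eq:base}, this gives
\[
\E\,\mathcal R\le26+\E\Big[\eta\sum_{j<N}D_j+\frac{\mu(S_N)}8+\eta N\Big(576\Lambda^6\sigma^2d^{2/q}\beta+\frac{2\Lambda}T\Big)\Big].
\]
Substituting in \eqref{eq:epoch} and using $26\le4\Lambda$,
\[
\E\Big[\eta\sum_{j<N}\big(f_j(\theta_j)-f_j(u)\big)\Big]\le\E\Big[64\Lambda-\frac{\mu(S_N)}8+\eta N\Big(3\Lambda\eta+576\Lambda^6\sigma^2d^{2/q}\beta+\frac{2\Lambda}T\Big)\Big].
\]

\textbf{Step 4: summing over epochs.}
The epoch lengths sum to $T$. Every epoch except the last has $\mu(S_N)/8\ge B/8=64\Lambda$. Thus
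\[
\E\,\Reg(T)\le\frac{64\Lambda}\eta+3\Lambda\eta T+576\Lambda^6\sigma^2d^{2/q}\beta T+2\Lambda+1
\lesssim\frac\Lambda\eta+\Lambda\eta T+\frac{\Lambda^9\beta Td^{2/q}\eta^2}{\eps^2}.
\]
For the stated $\eta$, the last two terms are at most $\Lambda/\eta$, and the theorem follows. Smoothness was used only for $H_I$, and only along coordinates. \qed

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

Below, $c>0$ is an absolute constant that may change between occurrences. Each of $\|A\|$, $\|v_k\|$ and $\|\nu_t\|$ exceeds $2$ with probability at most $e^{-cm}$, and its moments of any fixed order are $O(1)$ \cite{vershynin18}.

\subsection{Proof of Lemma~\ref{lem:kernel}}

\textbf{Step 1: the subspaces.}
All choices in this step follow fixed measurable rules. Let $V_1=\{0\}$. For $t$ in phase $k$, write the component of $x_t$ orthogonal to $V_k$ as $\varrho_t\hat x_t$, where $\varrho_t\in[0,1]$ and $\hat x_t\perp V_k$ is a unit vector. To form $V_{k+1}$, start from $V_k$. As long as some unit vector $w$ orthogonal to the current subspace has $\sum_{s\le kn}|\ip w{\hat x_s}|>n$, add $w$.

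If $D$ orthonormal vectors are added in total, Cauchy--Schwarz gives $Dn\le N\sqrt D$, so $D\le J^2$. A phase has $n$ rounds, so
\begin{equation}\label{eq:spread}
\sum_{s<t}|\ip w{\hat x_s}|\le2n\|w\|\qquad\text{for all }w\perp V_{k(t)}.
\end{equation}
Let $Q_t$ be the orthogonal projection of $\R^{m/2}$ onto $(AV_{k(t)})^\perp$, and let $r_t=Q_tA\hat x_t$. Then $\operatorname{tr}Q_t\ge m/4$, $A^\top r_t\perp V_{k(t)}$ and $\|Ax_t\|\ge\varrho_t\|r_t\|$. It suffices to show that $\|r_t\|^2>1/32$ for all $t$ with the stated probability.

\textbf{Step 2: a smooth version of the first failure.}
Define
\[
a_t=\exp\Big(\frac m{384}\Big(\frac1{32}-\|r_t\|^2\Big)\Big),\qquad\Sigma_t=1+\sum_{s\le t}a_s,\qquad\pi_t=\frac1{\Sigma_{t-1}}-\frac1{\Sigma_t}=\frac{a_t}{\Sigma_{t-1}\Sigma_t},
\]
and $\pi=\sum_t\pi_t=1-1/\Sigma_N$. If some $\|r_t\|^2\le1/32$, then $\pi\ge1/2$. So it suffices to bound $\E\pi$.

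Call $t$ \emph{critical} if $\|r_t\|\le1/4$ and $\|r_s\|\ge1/8$ for all $s<t$. We have $\pi_t\le a_t$, and $\pi_t\le1/a_s$ for $s<t$. Hence $\pi_t\le e^{-cm}$ unless $t$ is critical.

\textbf{Step 3: integration by parts.}
The feedback in round $s$ is $g_s=\psi_s+\lambda x_s-\frac G{12}v_{k(s)}+\nu_s$, where $\psi_s=GA^\top\nabla\chi(Ax_s)$. Given the learner's seed, the density of $(A,g_1,\dots,g_{t-1})$ is proportional to
\[
\exp\Big(-\frac m2\|A\|_F^2-\frac m2\sum_{s<t}\Big\|g_s-\psi_s-\lambda x_s+\frac G{12}v_{k(s)}\Big\|^2\Big).
\]
Fix $g_1,\dots,g_{t-1}$, which fixes $x_1,\dots,x_t$. Write $A=A'+y\hat x_t^\top$ with $A'\hat x_t=0$, and vary $y$. Since $\hat x_t$ is orthogonal to $V_{k(s)}$ for $s\le t$, the projections $Q_1,\dots,Q_t$ stay fixed, and $r_t=Q_ty$.

Let $\partial_t$ be the derivative in $y$ in the direction $r_t$. Integrating the smooth vector field $\pi_tr_t$ by parts in $y$ gives
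\[
\E\Big[\pi_t\Big(\operatorname{tr}Q_t+\partial_t\log\pi_t-m\|r_t\|^2+m\sum_{s<t}\ip{\nu_s}{\partial_t\psi_s}\Big)\Big]=0 .
\]
Sum over $t$ and set $U_s=\sum_{t>s}\pi_t\,\partial_t\psi_s$. We obtain
\begin{equation}\label{eq:stein}
\E\sum_t\pi_t\Big(\frac{\operatorname{tr}Q_t+\partial_t\log\pi_t}{m}-\|r_t\|^2\Big)=-\sum_s\E\ip{\nu_s}{U_s}.
\end{equation}
Note that $U_s$ is a function of $A$ and the outputs $x_1,\dots,x_N$ alone.

\textbf{Step 4: the left side.}
For $s\le t$ we have $\partial_tr_s=\ip{\hat x_t}{\hat x_s}Q_sr_t$. So $|\partial_t\log a_s|\le m\|A\|^2/192$, and $|\partial_t\log\pi_t|\le m\|A\|^2/64$. When $\|A\|\le2$, the bracket in \eqref{eq:stein} is at least $\frac14-\frac1{16}-\frac1{16}=\frac18$ for critical $t$. It is always $O(1+\|A\|^2)$ in absolute value. Thus the left side of \eqref{eq:stein} is at least $\frac18\E\pi-O(Ne^{-cm})$.

\textbf{Step 5: the size of $U_s$.}
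For $s<t$,
\[
\partial_t\psi_s=G\ip{r_t}{\nabla\chi(Ax_s)}\,\hat x_t+G\ip{\hat x_t}{x_s}\,A^\top\nabla^2\chi(Ax_s)\,r_t .
\]
Here $\nabla\chi(y)=y/\sqrt{\tau^2+\|y\|^2}$ and $\|\nabla^2\chi(y)\|\le1/\sqrt{\tau^2+\|y\|^2}$. Both $\hat x_t$ and $A^\top r_t$ are orthogonal to $V_{k(s)}$, so in their inner products with $x_s$ we may replace $x_s$ by $\varrho_s\hat x_s$. Using $\|Ax_s\|\ge\varrho_s\|r_s\|$ and $\varrho_s\le1$,
\[
\|\partial_t\psi_s\|\le\frac G{\max\{\tau,\|r_s\|\}}\Big(|\ip{A^\top r_t}{\hat x_s}|+\|A\|\,\|r_t\|\,|\ip{\hat x_t}{\hat x_s}|\Big).
\]
Since $G\le\tau$, both $\|\partial_t\psi_s\|$ and $\|U_s\|$ are at most $2\|A\|^2$. If $t$ is critical and $\|A\|\le2$, then \eqref{eq:spread} gives $\sum_{s<t}\|\partial_t\psi_s\|\le16nG$. Hence
\begin{equation}\label{eq:U}
\sum_s\|U_s\|\le16nG\,\pi+8N^2e^{-cm}\qquad\text{when }\|A\|\le2 .
\end{equation}

\textbf{Step 6: privacy.}
Condition on $A$ with $\|A\|\le2$. Let $U'_s$ be computed like $U_s$, from a run in which $\nu_s$ is replaced by an independent copy. Then $U_s'$ has the law of $U_s$ and is independent of $\nu_s$. Put
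\[
X=\ip{\nu_s}{U_s}\mathbf 1\{\|\nu_s\|\le2\},\qquad X'=\ip{\nu_s}{U'_s}\mathbf 1\{\|\nu_s\|\le2\}.
\]
Both are bounded by $16$. Moreover $\E X'=0$ and $\E|X'|\le\E\|U_s\|/\sqrt m$.

Privacy applies whenever all $N+1$ noise vectors have norm at most $2$. So the laws of $X$ and $X'$ satisfy the DP inequality in both directions, with parameters $\eps$ and $\delta_1=\delta+(N+1)e^{-cm}$. Integrating their upper and lower tails gives $|\E X|\le(e^\eps-1)\E|X'|+32\delta_1$. Therefore
\[
|\E\ip{\nu_s}{U_s}|\le\frac{2\eps}{\sqrt m}\E\|U_s\|+O(\delta+Ne^{-cm}).
\]
Sum over $s$, use \eqref{eq:U} and average over $A$. The event $\|A\|>2$ contributes $O(Ne^{-cm})$ by Cauchy--Schwarz. The right side of \eqref{eq:stein} is thus at most
\[
\frac{32\eps nG}{\sqrt m}\,\E\pi+O(N\delta+N^2e^{-cm})\le\frac1{16}\E\pi+O(N\delta+N^2e^{-cm}).
\]
Comparing with Step 4 gives $\E\pi=O(N\delta+N^2e^{-cm})$. \qed

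\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Step 1: Euclidean subspaces.}
Let $m$ be the largest even integer not exceeding $d^{2/q}$, and let $M=\lfloor d/m\rfloor$. The hypotheses give $T\ge\sqrt d$. For large $C_p$ we therefore have $m\ge d^{2/q}/2$ and $m\ge\max\{4,\log d\}$.

There are $d\times m$ matrices $O_1,\dots,O_M$ whose columns are jointly orthonormal and which satisfy
\[
\|O_iy\|_q\le\Gamma d^{1/q-1/2}\|y\|\quad\text{for all }y\in\R^m,\qquad\text{where }1\le\Gamma=O(\sqrt q).
\]
This is the standard argument of \cite{flm77}. Take column blocks of a uniformly random orthogonal matrix. For a unit vector $y$, the vector $O_iy$ is uniform on the sphere. There $\|\cdot\|_q$ is $1$-Lipschitz with mean $O(\sqrt q\,d^{1/q-1/2})$, so it exceeds its mean by $Kd^{1/q-1/2}$ with probability at most $2e^{-cK^2m}$. A union bound over the $M$ blocks and a $\frac12$-net of size $5^m$ proves the claim.

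Put $L_i=\Gamma^{-1}d^{1/2-1/q}O_i^\top$. Then $\|L_i^\top y\|_q\le\|y\|$, and by duality $\|L_i\theta\|\le\|\theta\|_p$. Conversely, let $u_1,\dots,u_M\in\R^m$ have norm at most $1/(\Gamma\sqrt M)$. Then $u=\Gamma d^{1/q-1/2}\sum_iO_iu_i$ satisfies $L_iu=u_i$ and $\|u\|_p\le d^{1/p-1/2}\|u\|\le1$.

\textbf{Step 2: the losses.}
Let $J_0=(\beta\eps Td^{2/q})^{2/3}/d$. The hypotheses say that $1\le J_0\le d^{2/(3q)}$. Set
\[
J=\lceil J_0/4\rceil,\quad n=\Big\lfloor\frac{\sqrt{dJ}}{4\beta\eps}\Big\rfloor,\quad\tau=\frac1{192\,\Gamma\sqrt{MJ}},\quad G=\beta\tau,\quad\lambda=\frac\beta{2304J}.
\]
Then $J\le J_0$, $J^3\le m/4$ and $MJn\le T$. Since $mM\ge d/2$, we also have $n\le\sqrt m/(512G\eps)$. We will use the identity $(G/12)^2/(2\lambda)=8JG\tau$.

Use $M$ consecutive segments of $N=Jn$ rounds, followed by zero losses. In segment $i$, draw an independent copy of \eqref{eq:hard} and set $f_t(\theta)=\frac18\phi_t(L_i\theta)$. Let $\mathcal G$ be the event that all the matrices $A$ and vectors $v_k,\nu_t$ have norm at most $2$. Then $\PP(\mathcal G^c)=O(Te^{-cm})$. On $\mathcal G$, each $\phi_t$ is convex, is $(4G/\tau+\lambda)$-smooth with $4G/\tau+\lambda\le5\beta$, and has gradient norm at most $8$ on the unit ball. So every $f_t$ is admissible on $\mathcal G$.

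\textbf{Step 3: the learner's loss.}
In segment $i$, the points $x_t=L_i\theta_t$ have norm at most one, and the feedback is a fixed linear function of $\nabla\phi_t(x_t)$. Condition on admissible losses in the earlier segments and on $v_1,\dots,v_J$ of norm at most $2$. Lemma~\ref{lem:kernel} then applies. Let $P_k$ be the projection onto $V_k$. On the event of the lemma, for $t$ in phase $k$,
\[
G\chi(Ax_t)-\frac G{12}\ip{v_k}{(I-P_k)x_t}\ge-G\tau,\qquad
\frac\lambda2\|x_t\|^2-\frac G{12}\ip{P_kv_k}{x_t}\ge-8JG\tau\|P_kv_k\|^2 .
\]
The first inequality uses $\chi(y)\ge\|y\|-\tau$, and the second completes the square.

Now remove the conditioning. The subspace $V_k$ is independent of $v_k$, so $\E\|P_kv_k\|^2\le J^2/m\le1/(4J)$. Also $\E\ip{\nu_t}{x_t}=0$, because $x_t$ is chosen before $\nu_t$ is used. On the exceptional events, the other terms of $\phi_t(x_t)$ sum to at least $-\|v_k\|$. Hence
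\[
\E\,\phi_t(x_t)\ge-3G\tau-O(T\delta+T^2e^{-cm}).
\]

\textbf{Step 4: the comparator's loss.}
In segment $i$, let $\bar v$ be the projection of $\frac1J\sum_kv_k$ onto $\ker A$. Then $mJ\|\bar v\|^2$ is chi-squared with $m/2$ degrees of freedom. So $\E\|\bar v\|^2=1/(2J)$ and $\PP(\|\bar v\|^2>1/J)\le e^{-cm}$.

Let $u_i=192J\tau\bar v$ if $\|\bar v\|^2\le1/J$, and $u_i=0$ otherwise. Then $\|u_i\|\le1/(\Gamma\sqrt M)$, so Step 1 combines the $u_i$ into one point $u\in B_p$. The vector $u_i$ is independent of the $\nu_t$. When it is nonzero, the other terms of $\phi_t(u_i)$ average to $-8JG\tau\|\bar v\|^2$ over the segment. Therefore
\[
\frac1N\sum_t\E\,\phi_t(u_i)\le-4G\tau+O(e^{-cm}).
\]

\textbf{Step 5: conclusion.}
Steps 3 and 4 give
\[
\E\,\Reg(T)\ge\frac{MNG\tau}8-O(T^2\delta+T^3e^{-cm})=\frac{\beta n}{8\cdot192^2\,\Gamma^2}-O(1),
\]
because $\delta\le T^{-2}$ and $m\ge\frac12C_p\log T$. The regret has second moment $O(T^2)$, so removing $\mathcal G^c$ changes its expectation by $O(1)$. Finally,
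\[
\beta n\gtrsim\frac{\sqrt{dJ_0}}{\eps}=\Big(\frac{\beta Td^{2/q}}{\eps^2}\Big)^{1/3}\ge\sqrt d .
\]
For large $C_p$ the main term dominates the $O(1)$ terms. Some fixed sequence in $\mathcal G$ therefore has the claimed expected regret. \qed

\end{document}
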